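# Universal Consistency of the Maximum Pseudolikelihood Estimator for Discrete Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a countably infinite support, maximum likelihood (ML) and maximum pseudolikelihood (MPL) estimators are known to be consistent when an entropy of the generative distribution is finite. We ask whether any such assumption is needed for Markov random fields, the models for which pseudolikelihood was devised, and show that it is not. In every hierarchical log-linear model on a countable product space, the ML estimator and Besag's MPL estimator are strongly consistent at every member of the model. The same holds for any pseudolikelihood whose terms sum out only finite-valued coordinates, and for Markov random fields with latent variables. The result follows from a finite-sample Hellinger bound that depends on the generative distribution only through its clique marginals. For the ML estimator, the bound has the minimax order under power-law tails. Two examples show that consistency can fail if potentials are tied or if infinite-valued coordinates are summed out.

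## 1 Introduction

Let $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_q\subset\mathbb Z^q$, and let $\mathbf X=(X_1,\dots,X_n)$ be an independent and identically distributed (IID) sample from a probability mass function (PMF) $f_0$ on $\mathbb X$. For $S\subset[q]=\{1,\dots,q\}$, a superscript $S$ restricts a point, a sample or a space to the coordinates in $S$, and $f^S$ is the corresponding marginal of $f$.

Fix sets $C_1,\dots,C_r\subset[q]$ and a known offset $\nu:\mathbb X\to[0,\infty)$. The hierarchical log-linear model $\mathcal F$ consists of all PMFs of the form

$$f(x)=\nu(x)\prod_{k=1}^r\phi_k\left(x^{C_k}\right),\tag{1}$$

where the potentials $\phi_k$ are arbitrary non-negative functions. When $\nu\equiv1$ and the $C_k$ are the edges or cliques of a graph, $\mathcal F$ is a nonparametric Markov random field.

Fix also finitely many pairs $(A_j,B_j)$ of disjoint subsets of $[q]$, with $A_j\ne\emptyset$, and weights $w_j>0$ that sum to one. The log-pseudolikelihood (PL) function is

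$$L_f=\sum_j w_j\sum_{i=1}^n\log f\left(X_i^{A_j}\mid X_i^{B_j}\right).\tag{2}$$

A term with $B_j=\emptyset$ is a marginal, and a conditional probability given a null event is set to zero. Up to scale, (2) is the PL function of Nguyen (2017). It includes the log-likelihood and the function of Besag (1975), for which $A_j=\{j\}$ and $B_j=[q]\setminus\{j\}$.

Since the supremum of (2) need not be attained, we call $\tilde f_n\in\mathcal F$ an MPL estimator with tolerance $\eta_n\ge0$ if $L_{\tilde f_n}\ge\sup_{f\in\mathcal F}L_f-\eta_n$. Following Nguyen (2017), we call it consistent if the marginals and conditionals that occur in (2) converge almost surely to those of $f_0$. Only conditioning values of positive probability are considered.

For general discrete models, consistency of the ML estimator under finite entropy goes back to Kiefer & Wolfowitz (1956) and Rao (1958). Seo & Lindsay (2013) called this nearly universal consistency, and Nguyen (2017) extended it to (2) under finiteness of a pseudo-entropy. The examples of Bahadur (1958) show that some assumption is needed when the model is arbitrary.

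The assumption is known to be removable for the ML estimator in a few settings. One is that of convex models (Pfanzagl, 1988; van de Geer, 1993), but (1) is generally not convex. Another is that of decomposable models without offset, where the estimator is an explicit function of the sample marginals (Lauritzen, 1996). For two-way tables with a positive offset, Ghosal et al. (2022) show that the fitted table is continuous in its two marginals. Example 4 shows that such continuity can fail in a model of form (1) with three marginals.

For general $C_1,\dots,C_r$, the established theory concerns finite tables (Fienberg & Rinaldo, 2012). Metric entropy bounds such as those of Wong & Shen (1995) do not apply to the infinite case, where $\mathcal F$ is typically not totally bounded. To our knowledge, the question has not been considered even for the ML estimator of a three-way table with no three-factor interaction.

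We remove the entropy assumption for every model (1). If no term of (2) sums out a coordinate, we bound the squared Hellinger risk of the fitted terms by $(60D_n+2\eta_n)/n$, where

$$D_n=\sum_{k=1}^r\ \sum_{y\in\mathbb X^{C_k}}\log\left(1+nf_0^{C_k}(y)\right).\tag{3}$$

By dominated convergence, $D_n/n\to0$ for every $f_0$.

The usual proofs compare $\tilde f_n$ with $f_0$. When the entropy is infinite this comparison can be uninformative, because PMFs far from $f_0$ can fit the sample much better than $f_0$ does. We instead use a martingale to construct a member of $\mathcal F$ that overfits nearly as much as the sufficient statistic allows, and does so in all terms of (2) at once. Section 2 contains the theorem and its proof. Applications and counterexamples follow in Section 3.

## 2 Main Result

Put $U_j=A_j\cup B_j$ and

$$m=\max_{j,k}\left|\mathbb X^{C_k\setminus U_j}\right|.$$

We assume that $m<\infty$, which holds if every coordinate that is summed out in (2) takes finitely many values. For the likelihood and for Besag's PL, $m=1$.

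Write $h^2(a,b)=\sum(\sqrt a-\sqrt b)^2$. Our loss is

$$\rho_n(f)=\frac1n\sum_jw_j\sum_{i=1}^nh^2\left(f(\cdot\mid X_i^{B_j}),\,f_0(\cdot\mid X_i^{B_j})\right),$$

where the dot ranges over $\mathbb X^{A_j}$. For the likelihood, $\rho_n(f)=h^2(f,f_0)$.

A *cell* is a set $z=\{x:x^{C_k}=y\}$, labelled by $(k,y)$. Cells with different labels are regarded as distinct, so each point lies in exactly $r$ cells. Let $N_z$ count the observations in $z$, and put $N=(N_z)$ and $\lambda_z=nf_0(z)$. Let $P_f$ be the law of an IID sample of size $n$ from $f$, and write $P_0$ and $\mathbb E_0$ when $f=f_0$. By (1), $N$ is sufficient for $\mathcal F$.

To obtain an exponential bound, we argue under an arbitrary finitely supported law $Q$ for $\mathbf X$ whose Kullback–Leibler divergence $\kappa=\mathrm{KL}(Q\|P_0)$ is finite. The expectation $\mathbb E$ and the Shannon entropy $H$ refer to $Q$. Put

$$\mu_z=\mathbb EN_z,\qquad\Delta=\sum_z\log(1+\mu_z),\qquad s(l)=\log\left(l!\,e^l/l^l\right),\qquad s(0)=0.$$

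For $l\ge1$ we have $s(l)\le1+\frac12\log l\le\frac32\log(1+l)$. Hence $\mathbb E\sum_zs(N_z)\le\frac32\Delta$.

We use the chain rules for entropy and divergence (Cover & Thomas, 2006), the convexity of $h^2$, and the following standard facts.

(a) If $R$ has marginals $R_i$, then $\sum_ih^2(R_i,p_i)\le\mathrm{KL}(R\|\prod_ip_i)$.

(b) For bounded $F$, $\mathbb EF\le\kappa+\log\mathbb E_0e^F$.

(c) A non-negative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$.

The first lemma constructs the competitor with which $\tilde f_n$ will be compared.

**Lemma 1.** *If $f_0\in\mathcal F$, then there is a $g\in\mathcal F$, depending on the sample only through $N$, such that*

$$\mathbb E\,\mathrm{KL}\left(Q(\cdot\mid N)\,\|\,P_g\right)\le\kappa+\mathbb E\sum_zs(N_z).$$

*Proof.* List the finitely many cells with $\mu_z>0$ in any order. Let $\pi_z$ be the conditional expectation of $N_z$ given the counts of the earlier cells, and put $\xi_z=N_z/\pi_z$. Set $\xi_z=0$ if $\pi_z=0$ or if $z$ is not listed. Define

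$$Z=\sum_xf_0(x)\prod_{z\ni x}\xi_z,\qquad g(x)=\frac{f_0(x)}Z\prod_{z\ni x}\xi_z.$$

We have $0<Z<\infty$, because the $\xi_z$ are bounded and are positive on observed cells. Thus $g$ has form (1).

Each $\xi_z$ has conditional mean at most one, given the earlier counts. The cells that contain a fixed $x$ are distinct, so successive conditioning gives $\mathbb E\prod_{z\ni x}\xi_z\le1$. Therefore $\mathbb EZ\le1$ and $\mathbb E\log Z\le0$. Since $-\mathbb E\log P_0(\mathbf X)=H(\mathbf X)+\kappa$, we obtain

$$-\mathbb E\log P_g(\mathbf X)\le H(\mathbf X)+\kappa-\mathbb E\sum_zN_z\log\xi_z.$$

Next, expand $H(N)$ by the chain rule. Bound the conditional entropy of $N_z$ by its cross-entropy with the Poisson law of mean $\pi_z$. As $\mathbb E\pi_z=\mathbb EN_z$, this gives

$$H(N)\le\mathbb E\sum_z\left(\pi_z-N_z\log\pi_z+\log N_z!\right)=\mathbb E\sum_z\left(N_z\log\xi_z+s(N_z)\right).$$

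The left side of the lemma equals $-\mathbb E\log P_g(\mathbf X)-H(\mathbf X)+H(N)$, so the result follows by adding the two displays. □

For the next two lemmas, fix a term $(A,B)$ of (2), put $U=A\cup B$, and let $\tilde f$ be an MPL estimator. Its PL value is finite on the support of $Q$, since that of $f_0$ is. In $P_{\tilde f}$, the realized $\tilde f$ is treated as a fixed PMF. The idea of applying (a) to a conditioned sample comes from the conditional limit theorem of Csiszár (1984).

**Lemma 2.** *There is a statistic $T$ with $H(T\mid N)\le(m-1)\Delta$ and the following property. If $R_i$ is the law of $X_i^A$ under $Q$ given $G=(\mathbf X^B,N,T)$, then*

$$\mathbb E\sum_ih^2\left(R_i,\tilde f(\cdot\mid X_i^B)\right)\le-\mathbb E\log P_{\tilde f}(\mathbf X^A\mid\mathbf X^B)-H(\mathbf X^A\mid\mathbf X^B,N)+2(m-1)\Delta.$$

*Proof.* For each $k$, group the cells $(k,y)$ according to the value of $y^{C_k\cap U}$. Each group has at most $m$ cells. Call an array of counts *compatible* with $N$ if it has the same total as $N$ in every group. A total of $l$ can be divided within a group in at most $(1+l)^{m-1}$ ways. The number of compatible arrays is therefore at most

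$$M=\prod_z(1+N_z)^{m-1},\qquad\text{and}\qquad\mathbb E\log M\le(m-1)\Delta.$$

By sufficiency, the probability under $P_f$ that $\mathbf X^A=\mathbf a$, given $\mathbf X^B=\mathbf b$ and $N=t$, is the same for all $f\in\mathcal F$ for which it is defined. Call it $K(\mathbf a\mid\mathbf b,t)$. Then

$$P_{\tilde f}(\mathbf a\mid\mathbf b)=\sum_tP_{\tilde f}(N=t\mid\mathbf b)\,K(\mathbf a\mid\mathbf b,t).\tag{4}$$

The group totals are determined by $\mathbf X^U$. Hence only compatible arrays contribute to (4) at $(\mathbf a,\mathbf b)=(\mathbf X^A,\mathbf X^B)$. Let $T$ be an array with the largest contribution, with ties broken by a fixed rule. Given $N$, it has at most $M$ possible values, so $H(T\mid N)\le\mathbb E\log M$. (When $m=1$, simply $T=N$.)

Retaining only the term $t=T$ in (4) gives, for every $\mathbf a$,

$$P_{\tilde f}(\mathbf a\mid\mathbf X^B)\ge\frac{K(\mathbf a\mid\mathbf X^B,T)}{K(\mathbf X^A\mid\mathbf X^B,T)}\cdot\frac{P_{\tilde f}(\mathbf X^A\mid\mathbf X^B)}M.$$

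Let $R$ be the law of $\mathbf X^A$ under $Q$ given $G$. Take logarithms, average over $\mathbf a\sim R$, and then take expectations. The function $K(\cdot\mid\mathbf X^B,T)$ is determined by $G$ and is positive on the support of $R$, so the two terms that involve it cancel. This leaves

$$\mathbb E\,\mathrm{KL}\left(R\,\|\,P_{\tilde f}(\cdot\mid\mathbf X^B)\right)\le-\mathbb E\log P_{\tilde f}(\mathbf X^A\mid\mathbf X^B)-H(\mathbf X^A\mid G)+\mathbb E\log M.$$

Now apply (a) to the left side, and use $H(\mathbf X^A\mid G)\ge H(\mathbf X^A\mid\mathbf X^B,N)-H(T\mid N)$ on the right. □

**Lemma 3.** *The laws $R_i$ of Lemma 2 satisfy*

$$\mathbb E\sum_ih^2\left(R_i,f_0(\cdot\mid X_i^B)\right)\le6\kappa+2m\Delta+22D_n.$$

*Proof.* Call a cell *light* if $\lambda_z<1$, and let $d$ be the number of cells that are not light. Put $Y_i=(1,X_i)$ if $X_i$ lies in some light cell, and $Y_i=(0,X_i^B)$ otherwise. Then $\mathbf Y=(Y_i)$ determines $\mathbf X^B$ and the counts of all light cells.

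Let $R_i'$ be the law of $X_i^A$ under $Q$ given $(\mathbf Y,N,T)$, and let $p_i$ be its law under $P_0$ given $Y_i$. Under $P_0$, the observations are independent given $\mathbf Y$. By (a), the chain rule and (c),

$$\begin{aligned}\mathbb E\sum_ih^2(R_i',p_i)&\le\mathbb E\,\mathrm{KL}\left(Q(\cdot\mid\mathbf Y,N,T)\,\|\,P_0(\cdot\mid\mathbf Y)\right)\\&\le\kappa+H(N\mid\mathbf Y)+H(T\mid N)\le\kappa+d+m\Delta.\end{aligned}\tag{5}$$

Next, put $u(X_i)=h^2(p_i,f_0(\cdot\mid X_i^B))\in[0,2]$. Let $\epsilon$ be the probability under $P_0$, given $X_i^B$, that $X_i$ lies in a light cell. If $X_i$ does not lie in one, then $p_i$ is within $\epsilon$ of $f_0(\cdot\mid X_i^B)$ in total variation, and so $u(X_i)\le2\epsilon$. It follows that

$$\mathbb E_0u(X_i)\le4\,\mathbb E_0\epsilon\le\frac4n\sum_{z\text{ light}}\lambda_z.$$

Apply (b) to $\frac12\sum_iu(X_i)$, using $e^t\le1+(e-1)t$ on $[0,1]$. This yields

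$$\mathbb E\sum_iu(X_i)\le2\kappa+7\sum_{z\text{ light}}\lambda_z.\tag{6}$$

Since $7\min(1,\lambda)\le11\log(1+\lambda)$, the right sides of (5) and (6) sum to at most $3\kappa+m\Delta+11D_n$.

Finally, $R_i=\mathbb E(R_i'\mid G)$, and $G$ determines $X_i^B$. By convexity it suffices to prove the lemma with $R_i'$ in place of $R_i$. That version follows from (5), (6) and the inequality $h^2(a,c)\le2h^2(a,b)+2h^2(b,c)$. □

**Theorem 1.** *Let $\mathcal F$ be any model of form (1), and suppose that $m<\infty$. For every $f_0\in\mathcal F$, every $n$, and every MPL estimator $\tilde f_n$ with tolerance $\eta_n$,*

$$\mathbb E_0\exp\left\{\frac{n\rho_n(\tilde f_n)-60mD_n-2\eta_n}{30mr}\right\}\le1.\tag{7}$$

*In particular, $\mathbb E_0\rho_n(\tilde f_n)\le(60mD_n+2\eta_n)/n$. If $\eta_n=o(n)$, then $\tilde f_n$ is consistent at every $f_0\in\mathcal F$.*

*Proof.* Take $g$ from Lemma 1. Given $N$, the PMF $g$ is fixed. By the chain rule, the divergence in Lemma 1 therefore dominates the conditional divergence of $\mathbf X^{A_j}$ given $\mathbf X^{B_j}$. Thus, for every $j$,

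$$-\mathbb E\log P_g(\mathbf X^{A_j}\mid\mathbf X^{B_j})-H(\mathbf X^{A_j}\mid\mathbf X^{B_j},N)\le\kappa+\tfrac32\Delta.$$

Let $R_{ij}$ be the laws that Lemma 2 provides for the $j$th term. Average that lemma with the weights $w_j$, and use $-L_{\tilde f_n}\le-L_g+\eta_n$ together with the last display. We obtain

$$\mathbb E\sum_jw_j\sum_ih^2\left(R_{ij},\tilde f_n(\cdot\mid X_i^{B_j})\right)\le\kappa+2m\Delta+\eta_n.$$

Lemma 3 and the triangle inequality then give

$$\mathbb E\,n\rho_n(\tilde f_n)\le14\kappa+8m\Delta+44D_n+2\eta_n.\tag{8}$$

It remains to bound $\Delta$. Applying (a) and convexity to $\mathbf X^{C_k}$, for each $k$, shows that $\sum_z(\sqrt{\mu_z}-\sqrt{\lambda_z})^2\le r\kappa$. Since $\mu_z\le2\lambda_z+2(\sqrt{\mu_z}-\sqrt{\lambda_z})^2$, we get $\Delta\le2D_n+2r\kappa$.

Let $F$ be the exponent in (7). Substituting the bound on $\Delta$ into (8) shows that $\mathbb EF\le\mathrm{KL}(Q\|P_0)$. Choose $Q$ proportional to $e^FP_0$ on a finite set $\Omega$ of samples of positive probability. The inequality becomes $\log\mathbb E_0(e^F1_\Omega)\le0$, and (7) follows by monotone convergence.

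Jensen's inequality gives the bound on the mean. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$n\rho_n(\tilde f_n)\le60mD_n+2\eta_n+60mr\log n$$

for all large $n$. If $\eta_n=o(n)$, then $\rho_n(\tilde f_n)\to0$. Every conditioning value of positive probability has a positive limiting frequency in the sample, so the fitted conditional at that value converges in Hellinger distance. □

When there is no offset, latent coordinates may also take infinitely many values.

**Corollary 1.** *Suppose that $\nu\equiv1$, and that each infinite-valued coordinate belongs either to all of the sets $U_j$ or to none. Then every MPL estimator with tolerance $o(n)$ is consistent at every $f_0\in\mathcal F$.*

*Proof.* Consider the infinite-valued coordinates that belong to no $U_j$, and join two of them if they lie in a common $C_k$. For a connected component $W$, let $\partial W$ consist of the other coordinates of those $C_k$ that meet $W$. Summing out $W$ replaces the potentials of these sets by one function $\psi$ on $\mathbb X^{\partial W}$. Infinite values of $\psi$ occur only where the remaining factors vanish, and may be replaced by zero.

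Conversely, every non-negative $\psi$ arises in this way. Encode $\mathbb X^{\partial W}$ injectively in each $\mathbb X_v$ with $v\in W$. If $C_k$ meets $W$, let $\phi_k$ be the indicator that its coordinates in $W$ all encode a common $y$ and that its other coordinates agree with $y$. Multiply one of these potentials by $\psi(y)$. Since $W$ is connected, summing it out returns $\psi$.

The marginals of $\mathcal F$ on the remaining coordinates therefore form a model of type (1) with $m<\infty$, to which Theorem 1 applies. □

*Remark* 1. Suppose that the $C_k$ cover $[q]$. Setting the potentials to zero on unobserved cells and renormalizing cannot decrease the likelihood, so ML estimation takes place in an exponential family on a finite set. The closure of such a family contains a unique maximizer, the extended ML estimator. It is the only member of the closure whose expected sufficient statistic equals the observed one (Barndorff-Nielsen, 1978; Fienberg & Rinaldo, 2012). By Fatou's lemma, it satisfies (7) with $\eta_n=0$. It therefore converges almost surely to $f_0$ in total variation.

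*Remark* 2. Let $\Pi(t)=\sup_{f\in\mathcal F}P_f(N=t)$. The divergence in Lemma 1 is at least $-\log\Pi(N)$. Choosing $Q$ as in the proof of Theorem 1 then gives

$$\mathbb E_0\left[\frac1{\Pi(N)}\prod_z\frac{N_z^{N_z}e^{-N_z}}{N_z!}\right]\le1.$$

If the generating polynomial of $N$ is strongly log-concave, the capacity inequality of Gurvits (2009, Cor. 3.6) bounds the quantity in brackets by one at every attainable $N$. Lemma 1 shows that this bound holds on average, with the same constant, in every hierarchical model.

## 3 Example Applications

**Example 1.** *(Pairwise Markov random field)* Let $\mathbb X=\mathbb N^q$ with $q\ge2$, let $\nu\equiv1$, and let the $C_k$ be all pairs of coordinates. This is the fully-visible Boltzmann machine with countably many states per unit. By Theorem 1, the ML estimator and Besag's estimator are consistent whatever the tails of $f_0$.

Now fix $\alpha>1$ and $b\ge1$. Consider those $f_0\in\mathcal F$ for which the $l$th largest probability of each $f_0^{C_k}$ is at most $bl^{-\alpha}$. For these,

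$$D_n\le r(nb)^{1/\alpha}\int_0^\infty\log(1+t^{-\alpha})\,dt.$$

The ML estimator of the joint PMF therefore has squared Hellinger risk $O(n^{1/\alpha-1})$, uniformly over this class.

No estimator achieves a smaller order. Hold all but one coordinate constant, and take $l=\lfloor n^{1/\alpha}\rfloor-1$ disjoint pairs of values of the remaining coordinate. In each pair, independently, give mass $1/n$ to a member chosen at random. Put the rest of the mass on one further value. All of these PMFs belong to the class. For $n\ge2$, each pair goes unobserved with probability at least $1/4$, and any estimator then has conditional mean loss at least $1/(2n)$ on that pair. The minimax risk is thus at least $l/(8n)$.

**Example 2.** *(Restricted Boltzmann machine)* Let the $C_k$ be the edges of a bipartite graph between visible and hidden units, and let each $U_j$ be the set of visible units. Besag's PL for the visible units is of this kind, and it is generally not concave in the log-potentials.

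If the hidden units are binary, then Theorem 1 applies with $m=2$, even when the visible units take infinitely many values. If all units are binary, there are $4r$ cells, and the risk is at most $\{480r\log(1+n)+2\eta_n\}/n$, with no bound on the weights. If the hidden units take infinitely many values, Corollary 1 still gives consistency.

**Example 3.** *(Summing out an infinite coordinate)* We show that Corollary 1 does not extend to all PL functions. Take seven coordinates, where $x_1,\dots,x_4$ are non-negative integers and $x_5,x_6,x_7$ are binary. Let $\nu\equiv1$, and let the $C_k$ be the edges

$$13,\ 23,\ 14,\ 24,\ 35,\ 46,\ 56,\ 57.$$

Let (2) consist of the marginals on $123$, $124$, $57$ and $67$, each with weight $1/4$.

Under $f_0$, let $x_3=x_4=0$ and $x_7=x_5$, and let $x_1,x_2,x_5,x_6$ be independent. The coordinates $x_5$ and $x_6$ are fair bits, and $x_1$ and $x_2$ have PMF proportional to $l^{-1}(\log l)^{-5/4}$ for $l\ge2$. Then $f_0\in\mathcal F$.

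Write $\hat H$ for empirical entropy, and put $\hat I=\hat H_1+\hat H_2-\hat H_{12}$. An observation has $x_1,x_2>n^4$ with probability of order $(\log n)^{-1/2}$. A value above $n^4$ is repeated in either coordinate with probability $O(n^{-2})$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely at least a constant multiple of $n(\log n)^{-1/2}$ observations are eventually unique in both coordinates. Each of them contributes $(\log n)/n$ to $\hat I$, and the negative contributions total at least $-1$. Hence $\hat I\to\infty$ almost surely.

We first construct a member $f_*$ of $\mathcal F$ with a large PL value. For $a\in\{1,2\}$ and $b\in\{3,4\}$, let $\phi_{ab}$ be the indicator that either $x_b=0$, or $x_b=i\in[n]$ and $x_a$ is the $a$th coordinate of $X_i$. Let $\phi_{56}$ force $x_5=x_6$. Let $\phi_{35}$ force $x_3=0$ exactly when $x_5=1$, let $\phi_{46}$ force $x_4=0$ exactly when $x_6=0$, and let $\phi_{57}$ be constant.

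Both $f_*^{123}(x_1,x_2,0)$ and $f_*^{124}(x_1,x_2,0)$ equal half the empirical frequency of $(x_1,x_2)$. The other two marginals are uniform. Thus

$$4L_{f_*}/n=-2\hat H_{12}-6\log2.$$

Now let $f\in\mathcal F$ have all four marginals within $1/100$ of those of $f_0$ in total variation. The four probabilities $f^{3456}(0,0,x_5,x_6)$ then lie in $[1/5,2/5]$. Hence $\phi_{56}$ is the product of a function of $x_5$, a function of $x_6$, and a factor in $[1,2]$. Dropping this last factor and summing out $x_5,x_6,x_7$ gives a function

$$F=F_1(x_1,x_2,x_3)F_2(x_1,x_2,x_4)\qquad\text{with}\qquad F\le f^{1234}\le2F.$$

Consequently,

$$f^{123}(x_1,x_2,0)\,f^{124}(x_1,x_2,0)\le4F(x_1,x_2,0,0)\,F^{12}(x_1,x_2).$$

Both functions on the right have total mass at most one, and the first is a function of $x_1$ times a function of $x_2$. Therefore $4L_f/n\le2\log2-\hat H_1-\hat H_2-\hat H_{12}$, and

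$$4(L_{f_*}-L_f)/n\ge\hat I-8\log2\to\infty,$$

uniformly over such $f$. Every MPL estimator with tolerance $o(n)$ is thus inconsistent, although the ML estimator in the same model is consistent. This example does not decide the case of the pairwise likelihood of Cox & Reid (2004).

**Example 4.** *(Tied potentials)* Lemma 1 uses the fact that no parameter occurs twice in the product (1). We show that consistency can fail without this property.

Take an alphabet consisting of a letter $u_0=v_0$ and, for each $k\ge1$, letters $u_k$ and $v_k$ and a block $E_k$ of $4^{2^k}$ further letters. Among triples of letters, define

$$\alpha_k=(v_k,u_{k-1},u_{k-1}),\qquad\beta_k=(u_k,v_{k-1},v_{k-1}),$$

$$\Gamma_k=\{u_k\}\times E_k\times E_k,\qquad\Theta_k=\{(v_k,y,y):y\in E_k\}.$$

With $c=30/91$, let $f_0$ give mass $c2^{-k}$ to each of $\alpha_k$, $\beta_k$ and $\Gamma_k$, and mass $c4^{-k}/10$ to $\Theta_k$, uniformly within each set. The model consists of all PMFs

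$$f(x)=f_0(x)\phi(x_1)\phi(x_2)\phi(x_3).$$

Let $\hat p$ be the empirical PMF, let $\hat f$ be the extended ML estimator, and put $\delta=\hat f-\hat p$. As in Remark 1, $\hat f$ is a limit of members of the model for which $\phi$ vanishes at unobserved letters. Each letter has the same expected number of occurrences under $\hat f$ and $\hat p$.

The letters of $E_k$ give $\delta(\Gamma_k)=-\delta(\Theta_k)$. The letter $u_0$, followed inductively by the pairs $\{u_k,v_k\}$, gives $\delta(\alpha_k)=-\delta(\beta_k)$ for all $k$. The letter $v_k$ then gives $\delta(\beta_k)=2\delta(\beta_{k+1})+\delta(\Theta_k)$. As $\delta$ has finite support,

$$b_k:=2^k\delta(\beta_k)=\sum_{l\ge k}2^l\delta(\Theta_l).$$

Put $\tau=\sum_l2^l\hat p(\Theta_l)$. Since $\delta(\Theta_l)\ge-\hat p(\Theta_l)$, both $b_k$ and $2^k\delta(\Theta_k)$ are at most $b_1+\tau$.

Take $k=\lfloor\frac13\log_2n\rfloor$. By the strong law, $\tau\to c/10$. By Hoeffding's inequality, almost surely the numbers $2^l\hat p(\alpha_l)$, $2^l\hat p(\beta_l)$ and $2^l\hat p(\Gamma_l)$, for $l\le k$, eventually all lie in $[0.9c,1.1c]$. If $n$ is large and $b_1\le0.2c$, it follows that

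$$2^l\hat f(\alpha_l)>c/2,\quad2^l\hat f(\beta_l)<3c/2\quad(l\le k),\qquad2^k\hat f(\Gamma_k)>c/2.\tag{9}$$

These strict inequalities also hold for some member $f$ of the model whose $\phi$ vanishes at unobserved letters.

For this $f$, put $\theta_l=\phi(u_l)/\phi(v_l)$. Then $\theta_0=1$ and $\theta_l/\theta_{l-1}^2=f(\beta_l)/f(\alpha_l)<3$, so $\theta_k\le3^{2^k}$. At most $2n$ letters of $E_k$ are observed. The Cauchy–Schwarz inequality therefore gives

$$f(\Gamma_k)\le10\cdot2^k\,\theta_k\,\frac{2n}{|E_k|}\,f(\Theta_k)\le20n\,2^k(3/4)^{2^k}.$$

This contradicts (9) for large $n$. Hence $b_1>0.2c$ eventually, and $\liminf\hat f(\beta_1)\ge f_0(\beta_1)+c/10$ almost surely. The ML estimator is inconsistent.

The same calculation applies if $f_0$ is first averaged over permutations of the coordinates, with the points and sets above replaced by their orbits. Then $\hat f$ is symmetric. By Remark 1, it is also the fit of the untied model ($\nu=f_0$, $C_k=\{k\}$) to the symmetrized sample. The marginals of that sample converge to those of $f_0$, yet the fit does not converge to $f_0$. In a model of form (1), the ML fit can thus be discontinuous at the true marginals, even though Theorem 1 shows that it converges along almost every IID sample.
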